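# CONSTRAINED STOCHASTIC APPROXIMATION WITH DISCONTINUOUS DYNAMICS: LARGE DEVIATIONS UNDER A ONE-SIDED OSGOOD CONDITION

Claude

*Autonomous unpublished manuscript*

Let $G\subset R^r$ be closed and convex. We prove a sample path large deviations principle for the projected algorithm $X^\varepsilon_{n+1}=\Pi_G(X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n))$ without assuming that $b(\cdot,\xi)$ is continuous. The hypotheses are a one-sided Osgood condition, linear growth, exponential moments of all orders, and a differentiable limit $H$ for the logarithmic moment generating functions of sums with the state frozen. The noise may be correlated and degenerate, and no regularity is asked of the set of discontinuities. The action functional is given explicitly by the upper envelope of $H$. For the stochastic subgradient method on weakly convex losses, with i.i.d. or finite state Markov noise, it is expressed by directional derivatives. The Osgood condition is sharp among concave moduli. Under further conditions we treat mean escape times, decreasing gains and state-dependent noise.

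*AMS Subject Classification.* Primary 62L20; Secondary 60F10.

*Key words:* Projected algorithms, large deviations, discontinuous statistics, subgradient methods, escape times.

## 1. Introduction.

Let $G$ be a nonempty closed convex subset of $R^r$, $\Pi_G$ the nearest point map, and $\{\xi_n\}$ a random sequence. We study the algorithm

$$X^\varepsilon_{n+1}=\Pi_G\big(X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n)\big).\tag{1.1}$$

Building on Freidlin (1978), Kushner and Dupuis (1986) found an action functional for (1.1) and used it to estimate escape times; see also Dupuis and Kushner (1987). They take $G$ compact and defined by smooth constraints, the noise bounded and nondegenerate, and $b(\cdot,\xi)$ uniformly Lipschitz. They also require the set of velocities of finite cost to vary continuously with the state. Dupuis (1987) treated general convex sets. Dupuis (1988) allowed state-dependent noise, as well as discontinuous forcing terms for which averaging restores continuity. Hult, Lindhe, Nyquist and Wu (2025) treat unconstrained algorithms with decreasing gains, state-dependent noise and Lipschitz dynamics.

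In subgradient methods on a finite data set, and in scheduling rules, the discontinuities survive averaging. They depend on $\xi$, they meet in complicated ways, and the iterates slide along them. Convergence theory is available for discontinuous algorithms (Nguyen and Yin, 2021), and so are large deviations *upper* bounds (Dupuis and Kushner, 1989; Dupuis, Ellis and Weiss, 1991). Matching lower bounds are harder. They are known for a single hyperplane (Dupuis and Ellis, 1992), and for lattice processes under communication conditions, with a rate defined indirectly (Dupuis and Ellis, 1995; Ignatiouk-Robert, 2005). Explicit rates have been found for particular queueing models (Atar and Dupuis, 1999; Puhalskii and Vladimirov, 2007; Dupuis, Leder and Wang, 2008). Closest to our method are Ren, Xu and Zhang (2010) and Subramanian (2010). There the discontinuous term is a *nonrandom* maximal monotone operator, and the noise enters separately.

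We show that the noise hypothesis (2.1) of Kushner and Dupuis already suffices when Lipschitz continuity is replaced by a one-sided Osgood condition. Their nondegeneracy, continuity and compactness assumptions are dropped, and boundedness is relaxed to exponential moments. The discontinuities may be random and of any shape, provided that they obey the one-sided condition. The action functional is of the type that Dupuis, Ellis and Weiss obtained as an upper bound, so that bound is exact for this class.

The proof rests on one inequality, (4.3), which compares the iterates with a frozen point $y$. For the upper bound, $y$ is displaced from the path in the direction opposite to the dual variable, a device borrowed from monotone operator theory (Minty, 1962). For the lower bound, $y$ is switched rapidly among nearby points, as in relaxed control.

Sections 2 and 3 give the assumptions and results. Section 4 proves the local estimates, and Section 5 derives the large deviations principles from them. Escape times are treated in Section 6, and sharpness in Section 7.

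## 2. Assumptions.

A *modulus* is a continuous nondecreasing function on $[0,\infty)$ which vanishes only at $0$. The $\xi_n$ take values in a measurable space, and $b$ is jointly measurable. A prime denotes transpose.

**(A1)** There is a measurable $M(\xi)\ge1$ with $|b(x,\xi)|\le M(\xi)(1+|x|)$. For each $R$ there is a modulus $\omega$ with $\int_0^1du/\omega(u)=\infty$ such that, for $x,y\in G$ of norm at most $R$,

$$(x-y)'[b(x,\xi)-b(y,\xi)]\le M(\xi)\,|x-y|\,\omega(|x-y|).\tag{2.1}$$

**(A2)** For each $\lambda\geq 0$ there is $\Lambda(\lambda)<\infty$ such that $E\exp\lambda\sum_{j\in J}M(\xi_j)\le\exp(|J|\Lambda(\lambda))$ for all finite sets $J$.

**(A3)** There is a real function $H(\alpha,x)$, differentiable in $\alpha$, such that for all $k$, $\alpha_i\in R^r$ and $x_i\in G$,

$$\lim_N\frac1N\log E\exp\sum_{i=0}^{k-1}\alpha_i'\sum_{j=iN}^{iN+N-1}b(x_i,\xi_j)=\sum_{i=0}^{k-1}H(\alpha_i,x_i).$$

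Condition (A3) is the noise hypothesis of Kushner and Dupuis. It evaluates each $\xi_j$ at one state only, so it says nothing about the joint behavior of $b$ on the two sides of a discontinuity. Conditions (A2) and (A3) hold for i.i.d. noise with $Ee^{\lambda M(\xi_0)}<\infty$ for all $\lambda$, and for finite irreducible Markov chains.

By Jensen's inequality we may take $\Lambda$ nondecreasing, with $\Lambda(\lambda)=\lambda\Lambda(1)$ for $\lambda\le1$. The function $H(\cdot,x)$ is convex, vanishes at $0$, and satisfies $|H(\alpha,x)|\le\Lambda(|\alpha|(1+|x|))$. It is therefore Lipschitz on bounded sets, uniformly for bounded $x$. Let $L(\cdot,x)$ be its convex conjugate.

Let $N_G(x)$ be the outward normal cone at $x$, and put $K(x)=\{\lambda(x-y):\lambda\ge0,\ y\in G\}$. The closure of $K(x)$ is $\{\alpha:\alpha'\nu\ge0\text{ for all }\nu\in N_G(x)\}$. Define

$$H^+(\alpha,x)=\lim_{\rho\downarrow0}\ \sup_{y\in G,\,|y-x|<\rho}H(\alpha,y),\qquad L^+(\beta,x)=\sup_\alpha[\alpha'\beta-H^+(\alpha,x)].$$

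Then $H^+$ is finite, convex in $\alpha$ and jointly upper semi-continuous (u.s.c.). The function $L^+$ is nonnegative, jointly lower semi-continuous (l.s.c.), and superlinear in $\beta$, uniformly for bounded $x$. Set

$$L_G^+(\beta,x)=\min_{\nu\in N_G(x)}L^+(\beta+\nu,x)=\sup_{\alpha\in K(x)}[\alpha'\beta-H^+(\alpha,x)].\tag{2.2}$$

The second equality is Fenchel duality, which applies because $H^+(\cdot,x)$ is finite and continuous.

Let $C[0,T]$ be the space of continuous $G$-valued paths with the sup norm $\|\cdot\|$. Define

$$S_G^+(T,\phi)=\int_0^TL_G^+(\dot\phi(t),\phi(t))\,dt\tag{2.3}$$

if $\phi$ is absolutely continuous, and $S_G^+(T,\phi)=\infty$ otherwise.

## 3. Main results.

Let $x^\varepsilon(\cdot)$ be the piecewise linear path with $x^\varepsilon(n\varepsilon)=X_n^\varepsilon$.

**THEOREM 1.** *Assume (A1)–(A3), and let the nonrandom initial points $X_0^\varepsilon\in G$ converge to $x$. For each $T>0$ and each Borel set $A\subset C[0,T]$,*

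$$\begin{aligned}-\inf_{\phi\in A^0,\ \phi(0)=x}S_G^+(T,\phi)&\le\liminf_{\varepsilon\to0}\varepsilon\log P\{x^\varepsilon\in A\}\\&\le\limsup_{\varepsilon\to0}\varepsilon\log P\{x^\varepsilon\in A\}\le-\inf_{\phi\in\bar A,\ \phi(0)=x}S_G^+(T,\phi).\end{aligned}\tag{3.1}$$

*For compact $F\subset G$ and $s<\infty$, the set $\{\phi:\phi(0)\in F,\ S_G^+(T,\phi)\le s\}$ is compact.*

**Remarks.** If $b$ is bounded and uniformly Lipschitz, then (A1) and (A2) hold and $H^+=H$. Along an absolutely continuous path in $G$, the velocity $\dot\phi$ is orthogonal to $N_G(\phi)$ almost everywhere. So the vectors whose projection on the tangent cone is $\dot\phi$ are exactly those in $\dot\phi+N_G(\phi)$. Thus (2.3) reduces to the functional $S_G$ of Kushner and Dupuis, and Theorem 1 contains their Theorem 1.

In general the envelope is needed. Take $G=[-1,1]$ and i.i.d. signs $\xi_n$, with $b=\xi-2$ for $x\ge0$ and $b=\xi+2$ for $x<0$. The iterates started at $0$ stay within $3\varepsilon$ of $0$, although $L(0,0)=\infty$.

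**COROLLARY.** *Suppose that $f(x,\xi)+\frac12M(\xi)|x|^2$ is convex in $x\in R^r$. Let $-b(x,\xi)$ be any measurable choice of subgradient of $f(\cdot,\xi)$, with $|b(x,\xi)|\le M(\xi)(1+|x|)$. Let the $\xi_n$ be i.i.d., with $Ee^{\lambda M(\xi_0)}<\infty$ for all $\lambda$. Then (3.1) holds with*

$$L_G^+(\beta,x)=\sup_{d\in-K(x)}\big[-d'\beta-\log E\exp Df(x,\xi_0;d)\big],$$

*where $Df(x,\xi;d)$ is the one-sided derivative in the direction $d$. If instead $\{\xi_n\}$ is a finite irreducible chain with matrix $(p_{ik})$, the expectation is replaced by the spectral radius of $(p_{ik}\exp Df(x,k;d))$.*

*Proof.* Condition (2.1) holds with $\omega(u)=u$. By convexity, $\limsup_{y\to x}[-d'b(y,\xi)]\le Df(x,\xi;d)$. Equality holds along $y=x+hd$ as $h\downarrow0$, and these points lie in $G$ when $d\in-K(x)$. Dominated convergence gives $H^+(-d,x)=\log E\exp Df(x,\xi_0;d)$ for such $d$, and (2.2) applies. In the Markov case $e^{H(\alpha,x)}$ is the spectral radius of $(p_{ik}e^{\alpha'b(x,k)})$, which is continuous and increasing in the entries. ∎

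The corollary covers the sign-error algorithm and the quantile and hinge losses, whether or not the data have a density. It also covers max-weight scheduling with arrivals $a(\xi)$ and a random finite set $\mathcal S(\xi)$ of service vectors. For this, take $G$ to be the positive orthant and $f(x,\xi)=\max_{s\in\mathcal S(\xi)}s'x-a(\xi)'x$. The rate does not depend on how ties are broken.

We turn to escape times. Put $\bar b(x)=\nabla_\alpha H(0,x)$, and let $\bar B(x)$ be the convex hull of all limit points of $\bar b(y_n)$ along sequences $y_n\to x$ in $G$. The mean dynamics are

$$\dot x\in\bar B(x)-N_G(x).\tag{3.2}$$

By Lemma 5 below, (3.2) has a unique solution from each point. Let $\Theta$ be a stable equilibrium. Let $D$ be a bounded neighborhood of $\Theta$, open in $G$, such that all solutions starting in $\bar D$ tend to $\Theta$. Let $\mathcal F_n$ be generated by $\xi_j$, $j<n$. We use two more conditions.

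**(A4)** The bound in (A2) holds for $E[\,\cdot\,|\mathcal F_n]$ when $J\subset[n,\infty)$. For each $(\alpha,x)$,
$$\frac1N\log E\Big[\exp\alpha'\sum_{j=n}^{n+N-1}b(x,\xi_j)\,\Big|\,\mathcal F_n\Big]\to H(\alpha,x)$$
in the essential sup norm, uniformly in $n$.

**(A5)** There are $c_0,c_1>0$ such that $L(\bar b(y)+u,y)\le c_1$ for $|u|\le c_0$ and $y$ near $\Theta$. Also $H(\alpha,y)=\alpha'\bar b(y)+o(|\alpha|)$, uniformly for $y$ near $\Theta$.

Both classes of noise mentioned in Section 2 satisfy (A4). Condition (A5) is a local nondegeneracy condition, and it does not require continuity in $y$.

Let $S_D$ be the infimum of the action over paths of any finite duration from $\Theta$ to $G\setminus D$. Let $\overline S_D$ be the same infimum with target $G\setminus\bar D$. Let $\underline S_D$ be the limit, as $\rho\downarrow0$, of the infimum over paths from the $\rho$-ball about $\Theta$ to $G\setminus D$. Put $\tau_D^\varepsilon=\inf\{t:x^\varepsilon(t)\notin D\}$.

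**THEOREM 2.** *Assume (A1)–(A4), and suppose that the solution of (3.2) from $x$ stays in $D$. Then*

$$\underline S_D\le\liminf_{\varepsilon\to0}\varepsilon\log E_x\tau_D^\varepsilon\le\limsup_{\varepsilon\to0}\varepsilon\log E_x\tau_D^\varepsilon\le\overline S_D .$$

*Under (A5), $\underline S_D=S_D$. If also $\overline S_D=S_D$, then $\varepsilon\log E_x\tau_D^\varepsilon\to S_D$.*

The equality $\overline S_D=S_D$ is the continuity condition that Kushner and Dupuis place on $D$.

**Extensions.** Suppose that, given the past, $\xi_n$ has law $p_{X_n}(\xi_{n-1},\cdot)$, where $p_z(\xi,\cdot)$ is a measurable family of transition kernels. We then replace (A2) and (A3) by the following.

**(A6)** (i) $\int e^{\lambda M}\,dp_z(\xi,\cdot)\le e^{\Lambda(\lambda)}$ for all $\lambda\geq0$, $z$ and $\xi$.

(ii) On each bounded subset of $G$, $p_z(\xi,\cdot)\le e^{\gamma(|z-y|)}p_y(\xi,\cdot)$ for some modulus $\gamma$.

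(iii) For the chain with the fixed kernel $p_z$, the quantity $N^{-1}\log E\exp\alpha'\sum_{j<N}b(x,\xi_j)$ converges, uniformly in the initial state, to a function $H(\alpha,x;z)$ which is differentiable in $\alpha$.

In this case we set $H(\alpha,x)=H(\alpha,x;x)$.

**The Robbins–Monro Process.** Replace $\varepsilon$ in (1.1) by gains $0<a_n\to0$ with $\sum a_n=\infty$. Start the algorithm from $x$ at step $n$, and let $x^n(\cdot)$ be its linear interpolation with intervals $a_n,a_{n+1},\dots$. Suppose that the gain in use at interpolated time $t$, divided by $a_n$, converges uniformly on bounded intervals to a continuous function $g(t)>0$. Thus $g(t)=e^{-t}$ for $a_n=1/n$, and $g=1$ for $a_n=n^{-q}$ with $0<q<1$.

**THEOREM 3.** *Assume (A1).*

*(a) Under (A6), the estimates (3.1) hold.*

*(b) Assume either (A6), or (A2) and (A3) with the convergence in (A3) uniform over shifts of $\{\xi_j\}$. Then (3.1) holds for $x^n(\cdot)$, with $a_n$ in place of $\varepsilon$ and with the functional $\int_0^Tg(t)^{-1}L_G^+(\dot\phi,\phi)\,dt$.*

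*In both cases the level sets with initial point $x$ are compact.*

Condition (A6) differs from the noise hypotheses of Hult et al. (2025), and we do not claim to contain their theorem.

The last result shows that the Osgood condition cannot be weakened, even for continuous dynamics and nondegenerate i.i.d. noise.

**THEOREM 4.** *Let $\omega$ be a concave modulus with $\int_0^1du/\omega(u)<\infty$. There is an algorithm on $G=[-1,1]$, with bounded nondegenerate i.i.d. noise and $|b(x,\xi)-b(y,\xi)|\le\omega(|x-y|)$, for which the lower bound in (3.1) fails. Moreover, no functional satisfies (3.1) for all choices of $X_0^\varepsilon\to0$.*

## 4. The Local Estimates.

It is enough to let $\varepsilon$ run through a sequence tending to zero. To prove the theorems together, we let the noise $\{\xi_j\}$ depend on $\varepsilon$, and we use deterministic gains $a_j=a_j^\varepsilon$ in (1.1).

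Put $t_j=\sum_{i<j}a_i$, and interpolate linearly with $x^\varepsilon(t_j)=X_j$. Let $a^\varepsilon(t)$, $\xi^\varepsilon(t)$ and $M^\varepsilon(t)$ equal $a_j$, $\xi_j$ and $M(\xi_j)$ on $[t_j,t_{j+1})$. We suppose that $a^\varepsilon/\varepsilon\to g$ uniformly on $[0,T+1]$, with $g$ continuous and positive. The point $X_0$ may be random, provided that $|X_0-x|$ is bounded by constants tending to zero.

Besides (A1), Lemmas 2–4 use only two properties. First, for each $\lambda$ there is $\Lambda_1(\lambda)<\infty$ such that, for every finite union of intervals $I\subset[0,T+1]$,

$$\limsup_\varepsilon\varepsilon\log E\exp\frac\lambda\varepsilon\int_IM^\varepsilon dt\le|I|\,\Lambda_1(\lambda).\tag{4.1}$$

Second, for all step functions $\alpha(\cdot)$ with values in $R^r$ and $\psi(\cdot)$ with values in $G$,

$$\lim_\varepsilon\varepsilon\log E\exp\frac1\varepsilon\int_0^T\alpha'b(\psi,\xi^\varepsilon)\,dt=\int_0^TH(\alpha,\psi,t)\,dt.\tag{4.2}$$

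Here $H(\alpha,x,t)$ is convex and differentiable in $\alpha$, and vanishes at $\alpha=0$. On bounded sets it is bounded, and it is continuous in $(\alpha,t)$ uniformly in $x$. We form $H^+,L^+,L_G^+$ for each $t$ as in Section 2, and write $S(\phi)$ for the resulting action on $[0,T]$.

**LEMMA 1.** *Suppose that (A2) and (A3) hold uniformly in $\varepsilon$. Then (4.1) and (4.2) hold with $H(\alpha,x,t)=H(g(t)\alpha,x)/g(t)$. Consequently $L_G^+(\beta,x,t)=L_G^+(\beta,x)/g(t)$.*

*Proof.* For some $c$, the relevant gains lie in $[\varepsilon/c,c\varepsilon]$. The set $I$ meets at most $c|I|/\varepsilon+O(1)$ steps, so (4.1) holds with $\Lambda_1(\lambda)=c\Lambda(c\lambda)$.

Put $u(t)=\int_0^tds/g(s)$. If $j(t)$ is the index of the step containing $t$, then $\varepsilon j(t)\to u(t)$ uniformly. Fix $k$, and set $\Delta=u(T)/k$, $N=\lfloor\Delta/\varepsilon\rfloor$ and $s_i=u^{-1}(i\Delta)$. Let $U$ be the exponent in (4.2), and let
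$$V=\sum_{i<k}g(s_i)\alpha(s_i)'\sum_{j=iN}^{iN+N-1}b(\psi(s_i),\xi_j).$$

For small $\varepsilon$ we have $|U-V|\le\sum_jc_jM(\xi_j)$, with $O(1/\varepsilon)$ bounded deterministic coefficients $c_j$. Apart from $O(1/(k\varepsilon))$ indices near $T$ or near the jumps of $\alpha$ and $\psi$, the $c_j$ are bounded by a number which tends to zero as $k\to\infty$. By (A2) and Schwarz's inequality,
$$\lim_k\limsup_\varepsilon\varepsilon\log Ee^{q|U-V|}=0\quad\text{for every }q>0.$$

By (A3), for each $\theta>0$,
$$\varepsilon\log Ee^{\theta V}\to\sum_i\Delta H(\theta g(s_i)\alpha(s_i),\psi(s_i)).$$
This is a Riemann sum for $\int_0^TH(\theta g\alpha,\psi)g^{-1}dt$. For conjugate exponents $p,q$, Hölder's inequality gives
$$Ee^U\le(Ee^{pV})^{1/p}(Ee^{q|U-V|})^{1/q},\qquad Ee^{V/p}\le(Ee^U)^{1/p}(Ee^{q|U-V|})^{1/q}.$$
Let $\varepsilon\to0$, then $k\to\infty$, then $p\downarrow1$. ∎

**LEMMA 2.** *Assume (A1) and (4.1), and let $W,R_0>0$. There are events $\Omega^\varepsilon$ with $P(\Omega^\varepsilon)\ge1-e^{-W/\varepsilon}$, constants $K_0$ and $R\ge R_0$, a nondecreasing $w$ with $w(0+)=0$, and numbers $\eta_\varepsilon\to0$, such that the following hold on $\Omega^\varepsilon$ for small $\varepsilon$:*
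$$\int_0^TM^\varepsilon\le K_0,\qquad\int_s^tM^\varepsilon\le w(t-s),\qquad1+\|x^\varepsilon\|\le R,\qquad|\dot x^\varepsilon|\le RM^\varepsilon .$$
*Moreover, with $\kappa(u)=u\,\omega(u)$, for almost every $t\le T$ and all $y\in G$ with $1+|y|\le R$,*

$$(x^\varepsilon(t)-y)'[\dot x^\varepsilon(t)-b(y,\xi^\varepsilon(t))]\le M^\varepsilon(t)\big[\kappa(|x^\varepsilon(t)-y|)+\eta_\varepsilon\big].\tag{4.3}$$

*In particular, $\{x^\varepsilon\}$ is exponentially tight.*

*Proof.* Divide $[0,T+1]$ into intervals of length $\Delta$. By (4.1), the probability that $\int M^\varepsilon>1/k$ over one of them has exponential rate at most $\Delta\Lambda_1(\lambda)-\lambda/k$. Choose $\lambda$, and then $\Delta=\Delta_k$, to make this less than $-W-k$.

The probability that $\int M^\varepsilon>2/k$ over some interval of length $\Delta_k$ is then at most $e^{-(W+k)/\varepsilon}$, for all but finitely many $\varepsilon$. Decreasing $\Delta_k$ takes care of the rest. Removing these events for all $k\ge1$ defines $\Omega^\varepsilon$, $w$, and a bound $K_0$ for $\int_0^{T+1}M^\varepsilon$.

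Since $|X_{j+1}-X_j|\le a_jM(\xi_j)(1+|X_j|)$, we have $1+|X_j|\le(1+|X_0|)e^{K_0}$ for $t_j\le T+1$. This gives $R$, the bound on $\dot x^\varepsilon$, and exponential tightness by the Arzelà–Ascoli theorem.

On $(t_j,t_{j+1})$ we have $\dot x^\varepsilon=b(X_j,\xi_j)-\nu_j$, where $\nu_j\in N_G(X_{j+1})$ and $|\nu_j|\le|b(X_j,\xi_j)|\le RM^\varepsilon$. Add the inequalities
$$(X_j-y)'[b(X_j,\xi_j)-b(y,\xi_j)]\le M^\varepsilon\kappa(|X_j-y|),\qquad-(X_{j+1}-y)'\nu_j\le0 .$$
Both $X_j$ and $X_{j+1}$ are within $Rw(a_j)$ of $x^\varepsilon(t)$. Replace them by $x^\varepsilon(t)$. As $\kappa$ is uniformly continuous on bounded sets, (4.3) follows. ∎

In the next two lemmas we assume (A1), (4.1) and (4.2), and we take $R_0=\|\phi\|+2$.

**LEMMA 3.** *For every $\phi\in C[0,T]$,*
$$\lim_{\delta\downarrow0}\limsup_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|<\delta\}\le-S(\phi).$$

*Proof.* Since $W$ is arbitrary, we may intersect the event with $\Omega^\varepsilon$.

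Suppose that $\phi$ is not absolutely continuous. For some $\eta>0$ there are finite unions $I$ of disjoint intervals, of arbitrarily small total length, over which the norms of the increments of $\phi$ sum to at least $\eta$. For small $\delta$, our event implies $R\int_IM^\varepsilon\ge\eta/2$. By (4.1) its exponential rate is at most $|I|\Lambda_1(\lambda)-\lambda\eta/(2R)$. Let $|I|\to0$ and then $\lambda\to\infty$.

Now let $\phi$ be absolutely continuous. Take step functions $\lambda(t)\ge0$ and $z(t)\in G$, and put $\alpha=\lambda(\phi-z)$. This function has bounded variation. For small $h>0$, convexity gives $\phi-h\alpha\in G$. Choose step functions $\psi$, with values in $G$, and $\tilde\alpha$ such that
$$\|\psi-(\phi-h\alpha)\|\le h^2,\qquad\|\tilde\alpha-\alpha\|\le h .$$
On $\Omega^\varepsilon\cap\{\|x^\varepsilon-\phi\|<h^2\}$ we have $|x^\varepsilon-\psi-h\alpha|\le2h^2$. Use (4.3) with $y=\psi(t)$, and divide by $h$:
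$$\alpha'[\dot x^\varepsilon-b(\psi,\xi^\varepsilon)]\le M^\varepsilon\big[h^{-1}\kappa(h\|\alpha\|+2h^2)+4hR+\eta_\varepsilon/h\big].$$

The first term in the bracket tends to zero with $h$, because $\omega(0)=0$. Integration by parts gives $\int_0^T\alpha'(\dot x^\varepsilon-\dot\phi)\,dt=O(h^2)$. Hence, on our event,
$$\int_0^T\tilde\alpha'b(\psi,\xi^\varepsilon)\,dt\ge\int_0^T\alpha'\dot\phi\,dt-\sigma(h)-K_0\eta_\varepsilon/h,$$
where $\sigma(h)$ is deterministic and tends to zero with $h$.

By Chebyshev's inequality and (4.2), the exponential rate of the event is at most
$$\int_0^T[H(\tilde\alpha,\psi,t)-\alpha'\dot\phi]\,dt+\sigma(h).$$
Let $h\to0$. By Fatou's lemma and the definition of $H^+$, the limit in the statement is at most

$$-\int_0^T[\alpha'\dot\phi-H^+(\alpha,\phi,t)]\,dt.\tag{4.4}$$

It remains to optimize over $\alpha$. Let $(\lambda_k,z_k)$ be dense in $[0,\infty)\times G$, with $\lambda_1=0$. Let $q_k(t)$ be the integrand in (4.4) for $\alpha=\lambda_k(\phi-z_k)$. Each $q_k$ is integrable and $q_1=0$. By (2.2) and monotone convergence, $\int\max_{k\le n}q_k\uparrow S(\phi)$.

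For fixed $n$, the least maximizing index is measurable, so it agrees with a step function outside a set of arbitrarily small measure. The infimum of (4.4) over our functions $\alpha$ is therefore $-S(\phi)$. ∎

**LEMMA 4.** *If $\phi(0)=x$ and $\delta>0$, then*
$$\liminf_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|<\delta\}\ge-S(\phi).$$

*Proof.* We may assume that $S=S(\phi)<\infty$. Take $W=S+2$. Choose a measurable minimizer $\nu(t)\in N_G(\phi(t))$ in (2.2) for $\beta=\dot\phi(t)$. Since $L^+$ is superlinear, $\nu$ is integrable. For a $G$-valued step function $\psi$, put
$$\zeta(t)=\int_0^t(\dot\phi+\nu)\,ds,\qquad Y(t)=\int_0^tb(\psi,\xi^\varepsilon)\,ds.$$

*Step 1. The frozen sums control the iterates.* We claim that, for small $\rho$ and $\varepsilon$, on $\Omega^\varepsilon$,

$$\|\psi-\phi\|\le\rho\ \text{ and }\ \|Y-\zeta\|\le4\rho\quad\Longrightarrow\quad\|x^\varepsilon-\phi\|<\delta.\tag{4.5}$$

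Let $Z=x^\varepsilon-\phi-(Y-\zeta)$. Then $\dot Z=\dot x^\varepsilon-b(\psi,\xi^\varepsilon)+\nu$ and $|Z-(x^\varepsilon-\psi)|\le5\rho$. Since $x^\varepsilon(t)\in G$, we have $(x^\varepsilon-\phi)'\nu\le0$, and so $Z'\nu\le4\rho|\nu|$. Thus (4.3) gives
$$Z'\dot Z\le M^\varepsilon\big[\kappa(|Z|+5\rho)+\eta_\varepsilon+10\rho R\big]+4\rho|\nu| .$$

As $|Z|\le2R+4\rho$, there is a deterministic $\theta>0$, tending to zero as $\rho,\varepsilon\to0$, such that
$$|Z(t)|^2\le u(t)^2:=\theta+2\int_0^t\kappa(|Z|)M^\varepsilon\,ds.$$
Differentiating gives $\dot u\le\omega(u)M^\varepsilon$, and hence $\int_{\sqrt\theta}^{u(T)}ds/\omega(s)\le K_0$. By the Osgood condition, $u(T)\to0$ uniformly as $\theta\to0$. This proves (4.5).

*Step 2. The choice of $\psi$.* Fix such a $\rho\le1$ with $3\rho T\le1$, and put $\lambda=(S+1)/\rho$. Divide $[0,T]$ into intervals $I_i=[s_i,s_{i+1})$ of length $\Delta$. Take $\Delta$ so small that $Rw(\Delta)\le\rho$ and that, on each interval:

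- $\phi$ oscillates by less than $\rho/2$, and $\zeta$ by at most $\rho$;
- $H(\alpha,y,\cdot)$ oscillates by at most $\rho$, whenever $|\alpha|\le\lambda$ and $1+|y|\le R$.

Fix $i$. The set $U=\{y\in G:|y-\phi(s_i)|<\rho/2\}$ is a neighborhood in $G$ of each $\phi(t)$, $t\in I_i$. By equicontinuity in $\alpha$, there are finitely many $y_l\in U$ such that
$$\max_lH(\alpha,y_l,s_i)\ge\sup_{y\in U}H(\alpha,y,s_i)-\rho\quad\text{for }|\alpha|\le\lambda .$$
Hence $H^+(\alpha,\phi(t),t)\le\max_lH(\alpha,y_l,s_i)+2\rho$ for such $\alpha$ and all $t\in I_i$.

Let $\zeta_i$ be the increment of $\zeta$ over $I_i$, and let $S_i$ be the action of $\phi$ there. Integrating the inequality $\alpha'\dot\zeta\le L^+(\dot\zeta,\phi,t)+H^+(\alpha,\phi,t)$, we get
$$\max_{|\alpha|\le\lambda}\ \min_p\Big[\alpha'\zeta_i-\Delta\sum_lp_lH(\alpha,y_l,s_i)\Big]\le S_i+2\rho\Delta,$$
where $p$ runs over probability vectors. The bracket is continuous, concave in $\alpha$ and affine in $p$, and both domains are compact and convex. By the minimax theorem, a single $p$ satisfies the bound for all $|\alpha|\le\lambda$.

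Divide $I_i$ into subintervals of lengths $p_l\Delta$, and let $\psi=y_l$ on the $l$th one. Doing this for each $i$ defines $\psi$, with $\|\psi-\phi\|\le\rho$.

Let $h_i(\alpha)=\int_{I_i}H(\alpha,\psi,t)\,dt$, and let $h_i^*\ge0$ be its conjugate. By Fenchel duality,
$$\min_v\big[h_i^*(v)+\lambda|v-\zeta_i|\big]=\max_{|\alpha|\le\lambda}[\alpha'\zeta_i-h_i(\alpha)]\le S_i+3\rho\Delta .$$
The minimizers $v_i$ therefore satisfy

$$\sum_ih_i^*(v_i)\le S+3\rho T,\qquad\sum_i|v_i-\zeta_i|\le\rho.\tag{4.6}$$

*Step 3. The probability estimate.* Let $Y_i$ be the increment of $Y$ over $I_i$. By (4.2), the vector $(Y_i)$ has the limiting logarithmic moment generating function $\sum_ih_i(\alpha_i)$, which is everywhere finite and differentiable. In this situation the Gärtner–Ellis theorem gives the large deviations principle, with the conjugate function as rate (Dembo and Zeitouni, 1998, Theorem 2.3.6). By (4.6),
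$$\liminf_\varepsilon\varepsilon\log P\Big\{\sum_i|Y_i-\zeta_i|<2\rho\Big\}\ge-S-3\rho T.$$

Since $W>S+3\rho T$, the bound survives intersection with $\Omega^\varepsilon$. On the intersection, $Y$ and $\zeta$ each oscillate by at most $\rho$ on $I_i$, so $\|Y-\zeta\|\le4\rho$. Apply (4.5), and let $\rho\to0$. ∎

## 5. The Action Functional and its Lower Semi-continuity.

We use a standard fact (Dembo and Zeitouni, 1998, Theorem 4.1.11 and Lemma 1.2.18). Suppose that a family is exponentially tight, and that the upper and lower exponential rates of shrinking balls about each point have a common limit $-I$. Then the large deviations principle holds with rate $I$, and $I$ is l.s.c. with compact level sets.

*Proof of Theorem 1 and of the exogenous case of Theorem 3(b).* Lemmas 1–4 verify these hypotheses, with $I(\phi)=S(\phi)$ if $\phi(0)=x$ and $I(\phi)=\infty$ otherwise. For Theorem 3(b), take $\varepsilon=a_n$ and shift the noise by $n$. This proves (3.1) and the compactness of $\Phi_x(s)=\{\phi:\phi(0)=x,\ S(\phi)\le s\}$. Taking $A$ to be the whole space shows that $\Phi_x(0)$ is nonempty.

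It remains to let the initial point vary in Theorem 1. Let $S(\phi_k)\le s$ and $\phi_k(0)\to x$. By Lemma 4 we can choose $\varepsilon_k\to0$ so that the algorithm started at $\phi_k(0)$ satisfies
$$P\{\|x^{\varepsilon_k}-\phi_k\|<1/k\}\ge e^{-(s+1/k)/\varepsilon_k}.$$
This diagonal sequence of algorithms obeys (3.1) with initial point $x$.

For $\delta>0$, the closed set of paths at distance at least $\delta$ from $\Phi_x(s)$ has rate strictly greater than $s$. So only finitely many $\phi_k$ are at distance $2\delta$ or more from $\Phi_x(s)$. A subsequence therefore converges to a point of $\Phi_x(s)$. ∎

*Proof of Theorem 3 under (A6).* By (A6)(i) and successive conditioning, the bound in (A2) holds for the actual noise. Hence (4.1) holds, and $\{x^\varepsilon\}$ is exponentially tight.

Fix $\phi$, and let $Q$ be the law under which step $j$ uses the kernel $p_{\phi(t_j\wedge T)}$. The bound in (A2) also holds under $Q$.

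In the proof of Lemma 1, replace the kernels in block $i$ by $p_{\phi(s_i)}$. By (A6)(ii), this changes $\varepsilon\log Ee^{\theta V}$ by an amount which vanishes as $\varepsilon\to0$ and then $k\to\infty$. The Markov property and (A6)(iii) give the limit block by block. Thus (4.2) holds under $Q$, with
$$H(\alpha,y,t)=H(g(t)\alpha,y;\phi(t))/g(t).$$

By (A6)(ii), $|H(\alpha,y;z)-H(\alpha,y;y)|\le\gamma(|z-y|)$, and the same modulus controls all changes in $z$. This gives the required continuity in $t$. It also shows that the envelope of $H(\alpha,\cdot,t)$ at $\phi(t)$ is $H^+(g(t)\alpha,\phi(t))/g(t)$. Lemmas 3 and 4 therefore give the asserted local rate at $\phi$ under $Q$.

Finally, the event $\{\|x^\varepsilon-\phi\|<\delta\}$ depends on $O(1/\varepsilon)$ steps, at each of which $|X_j-\phi(t_j)|<\delta$ on the event. Its probabilities under $P$ and $Q$ thus differ by a factor of at most $\exp O(\gamma(\delta)/\varepsilon)$. So the local rates under $P$ and $Q$ agree. ∎

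## 6. The Escape Time.

Let $x\ne y$ lie in a bounded part of $G$, and put $e=(x-y)/|x-y|$. By (A1), as $\tilde x\to x$,
$$e'b(\tilde x,\xi)\le e'b(y,\xi)+M(\xi)[\omega(|x-y|)+o(1)].$$
If $\lambda>0$ and $2\lambda\omega(|x-y|)<1$, then Schwarz's inequality and (A2) give
$$H^+(\lambda e,x)\le\tfrac12H(2\lambda e,y)+\lambda\Lambda(1)\omega(|x-y|).$$
Since $\lambda e\in K(x)$, (2.2) yields, for all $\beta$,

$$e'\beta\le\lambda^{-1}L_G^+(\beta,x)+(2\lambda)^{-1}H(2\lambda e,y)+\Lambda(1)\omega(|x-y|).\tag{6.1}$$

**LEMMA 5.** *Under (A1)–(A3), the paths of zero action are exactly the solutions of (3.2), and there is one from each point.*

*Proof.* Convexity gives $H(\alpha,y)\ge\alpha'\bar b(y)$. Hence $L^+(\cdot,x)$ vanishes on $\bar B(x)$, and $L_G^+(\cdot,x)$ vanishes on $\bar B(x)-N_G(x)$.

Conversely, let $L_G^+(\beta,x)=0$. Letting $\lambda\downarrow0$ in (6.1), we get

$$e'\beta\le e'\bar b(y)+\Lambda(1)\omega(|x-y|).\tag{6.2}$$

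Let $y\to x$ along a segment. Then $e'\beta\le\max_{v\in\bar B(x)}e'v$ for every unit vector $e\in K(x)$. By separation, $\beta\in\bar B(x)-N_G(x)$.

Existence follows because $\Phi_x(0)$ is nonempty. For uniqueness, pass to limit points and convex combinations in (6.2). It then holds with any $v\in\bar B(y)$ in place of $\bar b(y)$. Also $e'\nu\le0$ for $\nu\in N_G(y)$. The distance $u$ between two solutions therefore satisfies $\dot u\le\Lambda(1)\omega(u)$ where $u>0$, and the Osgood condition applies. ∎

By uniqueness and the compactness in Theorem 1, solutions depend continuously on their initial points. Together with stability, this shows that they converge to $\Theta$ uniformly over initial points in $\bar D$.

Write $x_n^\varepsilon(t)=x^\varepsilon(n\varepsilon+t)$.

**LEMMA 6.** *Assume (A1)–(A4). The following hold almost surely, for small $\varepsilon$ and all $n$.*

*(a) Let $A\subset C[0,T]$ be closed, and let $s<\inf\{S_G^+(T,\phi):\phi\in A,\ \phi(0)\in\bar D\}$. Then $P\{x_n^\varepsilon\in A\,|\,\mathcal F_n\}\le e^{-s/\varepsilon}$ on $\{X_n^\varepsilon\in\bar D\}$.*

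*(b) Let $A$ be open, and let $s>\inf\{S_G^+(T,\phi):\phi\in A,\ \phi(0)=\Theta\}$. For some $\rho>0$ independent of $\varepsilon$ and $n$, $P\{x_n^\varepsilon\in A\,|\,\mathcal F_n\}\ge e^{-s/\varepsilon}$ on $\{|X_n^\varepsilon-\Theta|\le\rho\}$.*

*Proof.* Otherwise there are $\varepsilon_k\to0$, indices $n_k$, and events $E_k\in\mathcal F_{n_k}$ of positive probability on which the inequality fails. In (b) we take $\rho=1/k$. After shrinking $E_k$ and passing to a subsequence, $X^{\varepsilon_k}_{n_k}$ converges uniformly on $E_k$ to a point of $\bar D$. In (b) this point is $\Theta$.

By (A4) and successive conditioning, the shifted noises under $P(\cdot|E_k)$ satisfy (A2) and (A3) uniformly in $k$. Sections 4 and 5 give (3.1) for this sequence, which is a contradiction. ∎

*Proof of Theorem 2.* The two bounds follow the scheme of Freidlin and Wentzell (1984), with fixed time windows.

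*Upper bound.* Let $s>\overline S_D$. For some $T_1$, Lemma 6(b) applies to $A=\{\phi:\phi(T_1)\notin\bar D\}$, and gives a radius $\rho$. Choose $T_2$ so that all solutions from $\bar D$ are within $\rho/2$ of $\Theta$ on $[T_2-1,T_2]$.

By compactness, paths from $\bar D$ which reach distance $\rho$ from $\Theta$ on that interval have action bounded away from zero. By Lemma 6(a), an iterate in $\bar D$ is thus followed within time $T_2$ by one in the $\rho$-ball, with conditional probability at least $1/2$. So escape occurs within time $T_1+T_2$ with conditional probability at least $\frac12e^{-s/\varepsilon}$. Iterating gives $E_x\tau_D^\varepsilon\le2(T_1+T_2+1)e^{s/\varepsilon}$.

*Lower bound.* Let $s<s_1<\underline S_D$. Choose $\rho$ so that every path from the $\rho$-ball about $\Theta$ to $G\setminus D$ costs at least $s_1$. By uniform attraction and compactness, staying in $\bar D$ outside the open ball for a suitable fixed time costs at least a positive constant. Hence there is $T\ge1$ such that staying there for time $T$ costs at least $s_1$.

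Let $A\subset C[0,T+2]$ be the closed set of paths which stay in $\bar D$ on $[0,T]$ and meet $G\setminus D$ during $[T,T+2]$. Every path in $A$ costs at least $s_1$. If $T+k<\tau_D^\varepsilon\le T+k+1$ for an integer $k\geq0$, then $x_n^\varepsilon\in A$ for $n=\lfloor k/\varepsilon\rfloor$. By Lemma 6(a), for every integer $m\geq0$,
$$P_x\{\tau_D^\varepsilon\le T+m\}\le P_x\{\tau_D^\varepsilon\le T\}+me^{-s/\varepsilon}.$$
The first term on the right tends to zero, by Theorem 1 and Lemma 5. Taking $m=\lfloor e^{s/\varepsilon}/4\rfloor$ gives $E_x\tau_D^\varepsilon\ge e^{s/\varepsilon}/8$ for small $\varepsilon$.

*Proof that $\underline S_D=S_D$ under (A5).* Clearly $\underline S_D\le S_D$, and we may suppose that $\underline S_D<\infty$. Take paths $\phi_k$ with $\phi_k(0)\to\Theta$, which first leave $D$ at times $T_k$, and whose actions tend to $\underline S_D$.

If $T_k$ has a bounded subsequence, extend the paths by solutions of (3.2). Compactness then gives a path from $\Theta$ to $G\setminus D$ of action at most $\underline S_D$.

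Otherwise $T_k\to\infty$. Then $[0,T_k]$ contains an interval of length at least $\sqrt{T_k}$ on which the action $\theta_k$ tends to zero. For each fixed $T$, all limit points of the last $T$ time units of these pieces are solutions of (3.2) starting in $\bar D$. By uniform attraction, $\phi_k\to\Theta$ uniformly on the last unit of time. Shift time so that this unit is $[0,1]$.

We now intercept $\phi_k$ from $\Theta$. Let $\operatorname{Sgn}z=z/|z|$ for $z\ne0$, and let $\operatorname{Sgn}0$ be the closed unit ball. Consider

$$\dot\chi\in\bar B(\chi)+c_0\operatorname{Sgn}(\phi_k(t)-\chi)-N_G(\chi),\qquad\chi(0)=\Theta.\tag{6.3}$$

Recall the following existence theorem (Aubin and Cellina, 1984, Section 5.6). If $\Gamma$ is compact and convex, and $F$ is u.s.c. on $\Gamma$ with nonempty compact convex values, then $\dot y\in F(y)-N_\Gamma(y)$ has a solution from each point. Its speed is at most $\sup|F|$, since $\dot y$ is orthogonal to $N_\Gamma(y)$ almost everywhere.

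Adjoin time as a coordinate, and cut $G$ down to a ball about $\Theta$. This gives a solution of (6.3) on an interval $[0,t_0]$, with $t_0\le1$ and a speed bound both independent of $k$.

By (A5), fix $\lambda>0$ so that $(2\lambda)^{-1}H(2\lambda e,y)\le e'\bar b(y)+c_0/4$ for unit vectors $e$ and $y$ near $\Theta$. Decrease $t_0$ so that, for large $k$, both paths stay in a small ball about $\Theta$. We take it so small that (A5) and (6.1) apply there and the last term of (6.1) is at most $c_0/4$.

Before the paths meet, put $e=\operatorname{Sgn}(\phi_k-\chi)$. Apply (6.1) with $x=\phi_k(t)$ and $y\to\chi(t)$, and take convex combinations. This gives
$$e'\dot\phi_k\le\lambda^{-1}L_G^+(\dot\phi_k,\phi_k)+e'v+c_0/2\quad\text{for every }v\in\bar B(\chi).$$
By (6.3), $e'\dot\chi\ge e'v+c_0$ for some such $v$. Therefore
$$\frac d{dt}|\phi_k-\chi|\le\lambda^{-1}L_G^+(\dot\phi_k,\phi_k)-c_0/2 .$$
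For large $k$ the paths thus meet, at a time
$$\sigma_k\le\frac2{c_0}\big(|\phi_k(0)-\Theta|+\theta_k/\lambda\big)\to0 .$$

By (A5), $H(\alpha,y)\ge\alpha'\bar b(y)+c_0|\alpha|-c_1$ near $\Theta$. It follows that $L^+(v+u,y)\le c_1$ there, for $v\in\bar B(y)$ and $|u|\le c_0$. So $\chi$ costs at most $c_1\sigma_k$ up to the meeting time. Follow $\chi$ until then and $\phi_k$ afterwards. Letting $k\to\infty$ gives $S_D\le\underline S_D$. ∎

## 7. Sharpness.

*Proof of Theorem 4.* Let the $\xi_n$ be i.i.d. and uniform on $\{0,1\}$, and put
$$b(x,\xi)=\omega(\max(x,0))-\xi .$$
A concave modulus is subadditive, so $b$ has the stated continuity. Conditions (A1)–(A3) hold, apart from the divergence of the integral.

If $X_0^\varepsilon=0$, then $X_n^\varepsilon\le0$ for all $n$. Any functional satisfying (3.1) must therefore be infinite on the open set of paths from $0$ which are positive at time $T$.

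Define $\phi$ by $\int_0^{\phi(t)}du/\omega(u)=t$, with $T$ so small that $\phi(T)<1$. Then $\phi(T)>0$ and $\dot\phi=\omega(\phi)$. Since $L(\omega(y),y)=\log2$ for $y\ge0$, we have $S_G^+(T,\phi)=T\log2<\infty$. So the lower bound fails.

Next start at $\eta>0$, and consider the event that $\xi_j=0$ for all $j<T/\varepsilon$. On it the algorithm is Euler's scheme for $\dot y=\omega(y)$, stopped at $1$. The solution from $\eta$ is unique and exceeds $\phi$. Hence, for small $\varepsilon$,
$$P\{x^\varepsilon(T)\ge\phi(T)\}\ge2^{-T/\varepsilon-1}.$$
The same bound holds if $\eta=\eta_\varepsilon\to0$ slowly enough. This contradicts the upper bound in (3.1) for any functional which is infinite on the open set above. ∎

Nor can (2.1) be replaced by continuity of $H$. Let $G=R^2$ and $\xi_n=(-1)^n$. Put $b=(\xi,\xi)$ for $x_1\le0$ and $b=(\xi,-\xi)$ for $x_1>0$. Then (A2) and (A3) hold with $H\equiv0$, so only constant paths have finite action. Yet the algorithm started at the origin converges to the path $(0,t)$, and even the upper bound in (3.1) fails.
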